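# Policy Iteration with Stochastic Action Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actions open to an agent are drawn at random on each visit to a state, the standard reductions to a Markov decision process have exponential size. Boutilier et al. showed that policy iteration nevertheless converges in $O\big(\frac{nm^2}{1-\gamma}\log\frac{m}{1-\gamma}\log\frac{e}{q}\big)$ iterations. Here $n$ and $m$ count states and actions, $\gamma$ is the discount factor, and $q$ is a lower bound on certain nonzero selection probabilities. We give a short, self-contained proof of a stronger bound. The proof follows a single number, the size of the current policy's worst mistake. This number halves at regular intervals and has at most $n\binom m2$ possible positive values, so $q$ plays no role. One more paragraph improves the bound to $O\big(\frac{nm}{1-\gamma}\log\frac{2}{1-\gamma}\big)$, for arbitrary availability distributions.

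## 1 Introduction

In a Markov decision process (MDP), the state determines which actions are feasible. In applications such as ad serving and routing, feasibility also depends on chance. Boutilier et al. [3] model this with *MDPs with stochastic action sets (SAS-MDPs)*. They show that an optimal policy need only rank the actions at each state, and they give planning and learning algorithms that work with such rankings.

The main complexity result of [3], and the one with the longest proof, concerns policy iteration (PI). Fix an optimal policy $\mu^*$. Write $\eta_\mu(s,j,k)$ for the probability that the set drawn at state $s$ leads $\mu^*$ to choose $j$ and a policy $\mu$ to choose $k$. Suppose every nonzero $\eta_\mu(s,j,k)$ is at least $q\in(0,1]$. Theorem 5 of [3] states that PI then converges in

$$
O\left(\frac{nm^2}{1-\gamma}\,\log\frac{m}{1-\gamma}\,\log\frac{e}{q}\right) \tag{1}
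$$

iterations. Its proof weights each mistake by its probability, and shows that these probabilities halve, one at a time, until they fall below $q$.

The probabilities can be left out altogether. Choosing $k$ when a better action $j$ is available at $s$ costs $Q^*(s,j)-Q^*(s,k)$, whatever else is available. So although there are exponentially many situations in which to err, there are few possible *sizes* of error. It suffices to show that the largest error keeps shrinking.

Using this observation, we: (a) prove (1), with neither the factor $\log(e/q)$ nor the $m$ inside the logarithm; (b) reduce the dependence on $m$ from quadratic to linear; and (c) deduce that, for fixed $\gamma$, PI is strongly polynomial whenever actions are available independently. Part (a) needs only Lemma 1 and a count. No result of [3] is used, and its Theorems 1 and 4 (optimality of rankings and polynomial running time of PI) are recovered along the way. We do not revisit its separate results on Q-learning, value iteration, sampling and linear programming.

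## 2 MDPs with Stochastic Action Sets

We recall the model, illustrate the counting problem on an example, and describe the earlier work on which we draw.

### 2.1 The SAS-MDP Model

There is a set $S$ of $n$ states, a set $B$ of $m\ge2$ actions, and a discount factor $0\le\gamma<1$. Each state $s$ has an arbitrary distribution $P_s$ over nonempty subsets of $B$.

On each visit to $s$, a set $A\sim P_s$ is drawn independently of the past and shown to the agent. The agent picks $k\in A$, earns $r^k_s$, and moves to $s'$ with probability $p^k_{s,s'}$. It seeks to maximize its expected discounted reward.

A *policy* $\mu$ specifies an action $\mu(s,A)\in A$ for each $s$ and $A$. It is a *decision list (DL)* policy if each state has an ordering of $B$ such that $\mu(s,A)$ is the earliest member of $A$ in that ordering.

### 2.2 Example

Take one state and $m\ge3$ actions with rewards $r^1>\dots>r^m$. Action $m$ is always available, and each other action is available independently with probability $1/2$. The list $(1,\dots,m)$ is optimal.

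If we exchange actions $1$ and $2$, the new list errs on $2^{m-3}$ different sets. Counting mistakes set by set is therefore expensive. Yet all these mistakes have the same size, $r^1-r^2$.

If we instead exchange $m-2$ and $m-1$, the new list errs only on $\{m-2,m-1,m\}$. Hence $q\le2^{-(m-1)}$, and weighting mistakes by probability costs a factor of order $m$ in (1). In particular, constant availability probabilities do not give $q=\Omega(1)$, contrary to a remark after Theorem 5 in [3]. The strong polynomiality inferred there is still true, by Corollary 1 below.

### 2.3 Related Work

Two lines of research are relevant. The first concerns ordinary MDPs. Ye [10] proved that PI is strongly polynomial for fixed $\gamma$ by showing that it regularly discards a suboptimal action for good. Hansen, Miltersen and Zwick [6] improved the bound, and Scherrer [9] reduced it to $n(m-1)\lceil\frac1{1-\gamma}\log\frac1{1-\gamma}\rceil$. These results do not directly give (1). Making the available set part of the state yields the *embedded MDP*, with up to $n2^m$ states. Treating each list as an action yields $m!$ actions per state.

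The proof of (1) in [3] adapts [6]. It bounds a policy's loss from above and below by terms $\eta_\mu(s,j,k)\,(Q^*(s,j)-Q^*(s,k))$, compares these terms across policies, and counts the halvings of each $\eta$. Our proof is closest to Scherrer's. Lemma 1 is in substance his contraction estimate, read in the embedded MDP, and we prove it in full. The new step is to count the numerical values of the gaps instead of the state-action pairs at which they occur.

The second line counts scales. For robust MDPs, Asadi et al. [1, 2] track a probability mass times a value difference, as in [3], and bound the number of binary scales that the mass can occupy. Zhong and Ye [11] improve and extend those bounds. Earlier, a lemma of Goemans on geometrically decreasing subset sums was used in Radzik's analysis of Newton's method [8]; see also [5]. Theorem 1 needs no such tool. Theorem 2 uses the folklore fact that the distances among $m$ points occupy $O(m)$ scales, and includes a proof of the form we need.

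## 3 Backups and Decision List Policies

This section collects the textbook facts of dynamic programming [7] in the *compressed* form of [3], in which value functions are vectors $V\in\mathbb R^S$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm. Define

$$
Q^V(s,k)=r^k_s+\gamma\sum_{s'}p^k_{s,s'}V(s'),
$$

$$
T^\mu V(s)=\mathbb E_{A\sim P_s}\,Q^V(s,\mu(s,A)),\qquad
T^*V(s)=\mathbb E_{A\sim P_s}\max_{k\in A}Q^V(s,k).
$$

Let $T$ be either operator. For every constant $c\ge0$, the definitions give

$$
V\le W+c\quad\Longrightarrow\quad Q^V\le Q^W+\gamma c\ \text{ and }\ TV\le TW+\gamma c. \tag{2}
$$

Thus $T$ is monotone and a $\gamma$-contraction, and its iterates converge to a unique fixed point. We call the fixed points $V^\mu$ and $V^*$, and write $Q^*=Q^{V^*}$. If $V\le TV$, the iterates starting from $V$ are nondecreasing, so

$$
V\le TV\quad\Longrightarrow\quad TV\le\text{the fixed point of }T. \tag{3}
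$$

Clearly $T^\mu V\le T^*V$. Taking $V=V^\mu$ and applying (3) to $T^*$ gives $V^\mu\le V^*$. A policy is *optimal* if $V^\mu=V^*$. Appendix A gives the routine check that this agrees with optimality of expected reward.

Call $\mu$ *greedy* for $V$ if $T^\mu V=T^*V$. Equivalently, $\mu(s,A)$ maximizes $Q^V(s,\cdot)$ over $A$ whenever $P_s(A)>0$.

**Observation 1.** *Sorting the actions at each state by decreasing $Q^V$ gives a DL policy that is greedy for $V$. For $V=V^*$, this policy is optimal.*

**Proof:** The earliest member of $A$ in a sorted list has the largest value in $A$. For $V=V^*$ we get $T^\mu V^*=V^*$, so $V^\mu=V^*$ by uniqueness. ∎

## 4 Policy Iteration in the Compressed MDP

We describe the algorithm, prove (1), and then turn to two refinements.

### 4.1 Policy Iteration

Starting from any DL policy $\mu_0$, PI repeats two steps for $t=0,1,\dots$:

1. Compute $V_t=V^{\mu_t}$.
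2. Choose a DL policy $\mu_{t+1}$ that is greedy for $V_t$.

Our bounds hold for every choice in Step 2. They therefore cover both the sorting rule of [3, Section 6.1] and the arbitrary maximizing permutation allowed in its appendix.

In practice one sorts, breaks ties by a fixed order or by the current list, and stops when $\mu_{t+1}=\mu_t$. At that point $V_t=T^*V_t$, so $\mu_t$ is optimal. Conversely, if $V_t=V_{t+1}=V^*$, then $\mu_{t+2}=\mu_{t+1}$. Detecting convergence thus adds at most two iterations to the bounds below.

### 4.2 The Complexity of Policy Iteration

Set

$$
L=\left\lceil\frac1{1-\gamma}\ln\frac2{1-\gamma}\right\rceil,
\qquad\text{so that}\qquad
\gamma^L\le e^{-(1-\gamma)L}\le\frac{1-\gamma}2 .
$$

**Theorem 1.** *In every SAS-MDP, $\mu_t$ is optimal for all $t\ge n\binom m2L$.*

Since $m\ge2$ and $q\le1$, this implies (1).

For the proof, let $\varepsilon_t=\|V^*-V_t\|$, and define the *worst mistake* of $\mu_t$ as

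$$
D_t=\max\big\{\,Q^*(s,j)-Q^*(s,\mu_t(s,A))\ :\ s\in S,\ P_s(A)>0,\ j\in A\,\big\}\ \ge\ 0 .
$$

**Lemma 1.** *For all $t\ge0$:*

$$
\text{(a) }\ \varepsilon_t\le\frac{D_t}{1-\gamma},\qquad
\text{(b) }\ \varepsilon_{t+1}\le\gamma\varepsilon_t,\qquad
\text{(c) }\ D_{t+1}\le\gamma\varepsilon_t .
$$

**Proof:** Each part applies (2) to $V_t\le V^*\le V_t+\varepsilon_t$.

(a) By the definition of $D_t$,

$$
V^*=T^*V^*\le T^{\mu_t}V^*+D_t\le V_t+\gamma\varepsilon_t+D_t .
$$

Hence $\varepsilon_t\le\gamma\varepsilon_t+D_t$.

(b) We have $V_t\le T^*V_t=T^{\mu_{t+1}}V_t$, so (3) gives $T^*V_t\le V_{t+1}$. Therefore

$$
V^*=T^*V^*\le T^*V_t+\gamma\varepsilon_t\le V_{t+1}+\gamma\varepsilon_t .
$$

(c) Let $P_s(A)>0$, $j\in A$ and $k=\mu_{t+1}(s,A)$. Since $\mu_{t+1}$ is greedy for $V_t$,

$$
Q^*(s,j)\le Q^{V_t}(s,j)+\gamma\varepsilon_t\le Q^{V_t}(s,k)+\gamma\varepsilon_t\le Q^*(s,k)+\gamma\varepsilon_t .\qquad ∎
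$$

**Proof of Theorem 1:** Applying (c), then (b), then (a), we get

$$
D_{t+L}\le\gamma\varepsilon_{t+L-1}\le\gamma^L\varepsilon_t\le\frac{\gamma^L}{1-\gamma}D_t\le\frac{D_t}2 . \tag{4}
$$

So the positive terms of $D_0,D_L,D_{2L},\dots$ are distinct and form an initial segment of that sequence. Each equals $|Q^*(s,j)-Q^*(s,k)|$ for some state $s$ and some pair of distinct actions $\{j,k\}$. There are at most $N=n\binom m2$ such numbers, so $D_{NL}=0$. By (a) and (b), $\varepsilon_t=0$ for all $t\ge NL$. ∎

### 4.3 A Bound Linear in the Number of Actions

The proof of (1) is now complete. Its final count used only that the positive terms are distinct. Using the fact that they halve saves a further factor of $m/2$.

**Theorem 2.** *In every SAS-MDP, $\mu_t$ is optimal for all $t\ge n(m-1)L$.*

**Proof:** Build a graph on $S\times B$ with one edge for each positive term $D_{iL}$. The edge joins vertices $(s,j)$ and $(s,k)$ chosen so that $|Q^*(s,j)-Q^*(s,k)|=D_{iL}$, and we call this number its length. The lengths are distinct, so the edges are distinct.

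Suppose the graph has a cycle, and let $d$ be the length of its longest edge. By the triangle inequality, the other edges of the cycle have total length at least $d$. By (4), these finitely many edges have total length strictly less than $d/2+d/4+\cdots=d$, a contradiction.

The graph is therefore a forest. No edge joins vertices with different states, so there are at most $n(m-1)$ edges. Hence $D_{n(m-1)L}=0$, and Lemma 1(a) and (b) finish the proof as before. ∎

An ordinary MDP is the special case $P_s(B)=1$. Theorem 2 matches Scherrer's bound for that case, apart from the $2$ inside the logarithm.

### 4.4 Running Time under Product Distributions

The *product distribution assumption (PDA)* of [3] says that each action $k$ is available at $s$ independently, with a given probability $\rho^k_s$, and that each state has an action with $\rho^k_s=1$. We use it only to evaluate policies efficiently.

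**Corollary 1.** *Under PDA, PI with sorting finds an optimal DL policy using*

$$
O\big(nmL\,(n^3+n^2m+nm\log m)\big)
$$

*arithmetic operations and comparisons. For rational data and fixed $\gamma$, it is strongly polynomial, with no lower bound required on the $\rho^k_s$.*

**Proof:** A list $(k_1,\dots,k_m)$ at $s$ selects $k_i$ with probability $\rho^{k_i}_s\prod_{h<i}(1-\rho^{k_h}_s)$. Running products give all these probabilities in $O(nm)$ operations. The linear system $V=T^\mu V$ can then be formed in $O(n^2m)$ operations, and it has a unique solution.

Gaussian elimination solves a nonsingular rational $n\times n$ system in $O(n^3)$ operations, on numbers whose bit length is polynomial in that of the system [4]. Computing and sorting the Q-values takes $O(n^2m+nm\log m)$ operations. Theorem 2 now gives the stated count.

Each iteration starts from only the input and the current lists. Each coefficient of its system is a sum of $O(m)$ products of $O(m)$ numbers, each an input or of the form $1-\rho^k_s$. All bit lengths are therefore polynomial in the input length, uniformly over the iterations. ∎

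## 5 Concluding Remarks

The convergence of PI in SAS-MDPs follows from the usual contraction estimates and one structural fact: the Q-value of an action does not depend on which other actions are available. Boutilier et al. used this fact to represent policies compactly. It also limits the number of possible mistake sizes, and so bounds the number of iterations.

The availability distributions enter our running-time bound only through the cost of evaluating a list. Theorems 1 and 2 apply unchanged to correlated availabilities, and to the SAS-MDP defined by an empirical sample of any size. Removing the dependence on $\gamma$ is a separate matter, since the model contains all ordinary discounted MDPs.

## References

[1] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.

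[2] A. Asadi, K. Chatterjee, A. Montaseri, and A. Shafiee. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026.

[3] C. Boutilier, A. Cohen, A. Daniely, A. Hassidim, Y. Mansour, O. Meshi, M. Mladenov, and D. Schuurmans. Planning and learning with stochastic action sets. arXiv:1805.02363, 2018. Conference version in *IJCAI-18*, pages 4674–4682. Theorem numbers refer to the arXiv version.

[4] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.

[5] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *IPCO*, 2017.

[6] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), Article 1, 2013.

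[7] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[8] T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.

[9] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3):758–774, 2016.

[10] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603, 2011.

[11] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

## A Fixed Points and Expected Reward

Consider any strategy, possibly randomized and history-dependent, started at $s_0$. Let $s_i$, $A_i$, $k_i$ and $r_i$ be the state, available set, action and reward at stage $i$.

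Conditional on the history through the choice of $k_i$, the expectation of $r_i+\gamma V^*(s_{i+1})$ is $Q^*(s_i,k_i)$, which is at most $\max_{k\in A_i}Q^*(s_i,k)$. Conditional on the history through the arrival at $s_i$, the set $A_i$ has law $P_{s_i}$. Hence

$$
\mathbb E[r_i]+\gamma\,\mathbb E[V^*(s_{i+1})]\le\mathbb E[T^*V^*(s_i)]=\mathbb E[V^*(s_i)] .
$$

Multiply by $\gamma^i$ and sum over $i$. Since $V^*$ is bounded, the sum telescopes to

$$
\mathbb E\sum_{i\ge0}\gamma^ir_i\le V^*(s_0).
$$

If the strategy is a policy $\mu$, the same computation with $V^\mu$ and $T^\mu$ holds with equality. Thus $V^\mu$ is the expected discounted reward of $\mu$, and a policy with $V^\mu=V^*$ is optimal among all strategies.
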